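# Accumulation of errors in Güler's second proximal point algorithm on strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact accelerated proximal point algorithm of Salzo and Villa with a constant stepsize $\lambda$ and with its free parameter at the largest admissible value, which gives Güler's second method. The objective is $\mu$-strongly convex, and the proximal points are computed with precision $O(1/k^q)$ in the sense of ε-subgradients. We prove that the rates known for general convex functions remain sharp on this class if and only if $\lambda\mu<1$. In that case they are attained in dimension at most three, and for $q=1/2$ the method can fail to converge on an explicit function of two variables. If $\lambda\mu>1$, the iterates converge for every $q>0$, while convergence of the values in Hilbert space is guaranteed if and only if $q>1/4$.

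**Keywords:** accelerated proximal point algorithms, inexact proximal points, lower bounds, strong convexity

**Mathematical Subject Classification:** 90C25 (65K10, 90C60)

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $F:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. For the problem

$$\min_{x\in\mathcal H}F(x), \tag{P}$$

Güler [5] proposed two accelerations of the proximal point algorithm. Salzo and Villa [10] embedded both in a single family and allowed for errors in the proximal step. With a constant stepsize $\lambda>0$ and a constant parameter $a\in(0,2]$, their scheme starts from $y_0=x_0\in\operatorname{dom}F$ and $t_0\ge1$, and iterates

$$\left\lfloor\begin{array}{l}
t_{k+1}=\big(1+\sqrt{1+4t_k^2}\,\big)/2\\[2pt]
x_{k+1}\approx_2\operatorname{prox}_{\lambda F}(y_k)\ \text{ with $\varepsilon_k$-precision}\\[2pt]
y_{k+1}=x_{k+1}+\dfrac{t_k-1}{t_{k+1}}(x_{k+1}-x_k)+(1-a)\dfrac{t_k}{t_{k+1}}(y_k-x_{k+1}).
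\end{array}\right. \tag{IAPPA2}$$

The relation $\approx_2$ is recalled in Section 2. Güler's methods correspond to $a=1$ and $a=2$, and the latter has the best guarantee in the family when the steps are exact. If $F$ has a minimizer $x^*$ and $\varepsilon_k=O(1/k^q)$ with $q>1/2$, then [10, Theorem 6] gives $F(x_N)-F(x^*)=O(\omega_N)$, where

$$\omega_N=\begin{cases}N^{-2}&\text{if }q>3/2\\ N^{-2}\log N&\text{if }q=3/2\\ N^{1-2q}&\text{if }q<3/2.\end{cases} \tag{1}$$

In the last case $\omega_N$ is $N$ times the error $N^{-2q}$ allowed in a single step. Such accumulation is a familiar feature of acceleration on general convex problems [4]. Worst cases of the algorithms of [10] were computed numerically in [3].

One would expect strong convexity to remove the accumulation. When the momentum is tuned to the modulus $\mu$, past errors are forgotten geometrically [11, Proposition 4]. For $a=1$, the exact method converges linearly even without such tuning [2]. For $a=2$, the closest work is that of Kim and Fessler [6, 7] on the optimized gradient method, which has the same extrapolation step. They found a quadratic on which $y_k$ oscillates with amplitude $1/t_k$. In their example, however, $x_k$ is optimal after one step.

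We show that for $a=2$ the errors can be stored in this oscillation and later released into $x_k$. Whether the release is complete depends on the product $\lambda\mu$.

If $\lambda\mu<1$, none of the three rates in (1) can be improved on $\mu$-strongly convex functions, either for the values or for $\|x_N-x^*\|^2$ (Theorem 1). The condition $q>1/2$ is then necessary for convergence, already for a fixed function on $\mathbb R^2$ (Theorem 2).

If $\lambda\mu\ge1$, all three rates improve by a power of $N$ (Theorem 3). For $\lambda\mu>1$, and up to logarithms, the worst squared distance is $N^{-\min\{2q,3\}}$, and for $q\le3/2$ the worst objective gap is $N^{1/2-2q}$. We do not determine the exact order for $\lambda\mu=1$, nor that of the gap for $\lambda\mu>1$ and $q>3/2$.

For constant $a<2$ a short argument excludes any accumulation on strongly convex functions (Remark 1). Our examples thus give a worst-case justification for the suggestion in [10, Remark 4] to keep $2-a$ away from zero.

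Section 2 collects the basic estimates and Section 3 constructs the examples. The main theorems are proved in Section 4. Section 5 restates two consequences for the optimized gradient method.

## 2 General setting

### 2.1 Assumptions

From now on $F$ is $\mu$-strongly convex with $\mu>0$. After translating and replacing $F$ by $\lambda F$, we assume

$$\lambda=1,\qquad x^*=0,\qquad F(0)=0.$$

Thus $\mu$ stands for the product $\lambda\mu$ of the introduction. We fix $q\in(0,+\infty]$ and set $\varepsilon_k=(k+1)^{-q}$, where $q=+\infty$ means that all steps are exact. A *run* is a sequence generated by (IAPPA2). A finite run can always be continued by exact steps.

We denote by $\mathcal G_N$ and $\mathcal D_N$ the suprema of $F(x_N)$ and of $\|x_N\|^2$ over all spaces $\mathcal H$, all such functions $F$, and all runs with $a=2$ and

$$F(x_0)+\|x_0\|^2\le1. \tag{2}$$

Strong convexity gives $\mathcal G_N\ge\frac\mu2\mathcal D_N$. The letters $c,C$ denote positive constants depending only on $\mu,q,t_0,a$, and an index is *large* if it exceeds such a constant.

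Replacing $F$ by $\varrho^2F(\cdot/\varrho)$ preserves $\mu$ and multiplies runs and precisions by $\varrho$. Hence a constant factor in (2) or in $\varepsilon_k$ changes our estimates only by a constant factor.

We shall use that $t_{k+1}(t_{k+1}-1)=t_k^2$, and that $t_{k+1}-t_k$ is decreasing in $k$ and lies in $[1/2,2/3]$.

### 2.2 Inexact proximal points

**Definition 1** ([10]). Let $\Phi=F+\frac12\|\cdot-y\|^2$. We write $x\approx_1\operatorname{prox}_F(y)$ with $\varepsilon$-precision if $\Phi(x)\le\min\Phi+\varepsilon^2/2$. We write $x\approx_2\operatorname{prox}_F(y)$ with $\varepsilon$-precision if $y-x\in\partial_{\varepsilon^2/2}F(x)$.

By [10, Proposition 1], type 2 implies type 1 with the same precision, and type 1 implies type 2 with precision $\varepsilon\sqrt{1+1/\mu}$. Our results therefore hold for both types.

Set $\ell=1/(1+\mu)$ and let $\phi$ be the conjugate of $F+\frac12\|\cdot\|^2$. Then $\phi\ge\phi(0)=0$, and $\nabla\phi=\operatorname{prox}_F$ is $\ell$-Lipschitz. Conversely, by the duality between smoothness and strong convexity, every convex $\phi\ge\phi(0)=0$ with $\ell$-Lipschitz gradient arises from an admissible $F$. Since $\Phi(x)-\min\Phi=\phi^*(x)+\phi(y)-\langle x,y\rangle$, we have

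$$x\approx_1\operatorname{prox}_F(y)\text{ with $\varepsilon$-precision}\iff x\in\partial_{\varepsilon^2/2}\phi(y). \tag{3}$$

**Lemma 1.** *If $x\approx_1\operatorname{prox}_F(y)$ with $\varepsilon$-precision, then for every $v\in\mathcal H$*

$$\phi(y)-\phi(v)\le\langle x,y-v\rangle-\frac{1+\mu}2\|x-\nabla\phi(v)\|^2+\frac{\varepsilon^2}2. \tag{4}$$

*Proof.* The function $\phi^*-\langle\cdot,v\rangle$ is $(1+\mu)$-strongly convex and attains its minimum $-\phi(v)$ at $\nabla\phi(v)$. Combine the resulting lower bound on $\phi^*(x)$ with $\phi(y)\le\langle x,y\rangle-\phi^*(x)+\varepsilon^2/2$. □

Taking first $v=y$, and then $x=y=0$ and $\varepsilon=0$, we obtain

$$\|x-\nabla\phi(y)\|\le\varepsilon,\qquad \phi(v)\ge\frac{1+\mu}2\|\nabla\phi(v)\|^2. \tag{5}$$

### 2.3 The basic estimate

The next lemma is the estimate underlying [10, Theorem 6], with one additional term due to strong convexity. Put

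$$g_k=y_k-x_{k+1},\qquad d_k=x_{k+1}-x_k,\qquad \nu_k=t_ky_k-(t_k-1)x_k,$$

$$E_k=a\,t_k(t_k-1)F(x_k)+\tfrac12\|\nu_k\|^2.$$

**Lemma 2.** *Every run satisfies*

$$E_{k+1}\le E_k+a\,t_k^2\Big(\varepsilon_k^2-\frac{2-a}2\|g_k\|^2-\frac\mu4\Big(1-\frac1{t_k}\Big)\|d_k\|^2\Big). \tag{6}$$

*Consequently, under (2) and for large $N$,*

$$F(x_N)+\|x_N\|^2+\|y_N\|^2\le C\omega_N,\qquad\sum_{N/4\le k\le2N}\|d_k\|^2\le C\omega_N. \tag{7}$$

*Proof.* Write the ε-subgradient inequality at $(v+x_{k+1})/2$ and use strong convexity. This gives

$$F(v)\ge F(x_{k+1})+\langle g_k,v-x_{k+1}\rangle+\frac\mu4\|v-x_{k+1}\|^2-\varepsilon_k^2. \tag{8}$$

Adding the cases $v=x_k$ and $v=0$ with weights $t_k(t_k-1)$ and $t_k$, we get

$$t_k^2F(x_{k+1})-t_k(t_k-1)F(x_k)\le t_k\langle g_k,\nu_k-t_kg_k\rangle-\frac\mu4t_k(t_k-1)\|d_k\|^2+t_k^2\varepsilon_k^2.$$

Since $\nu_{k+1}=\nu_k-a\,t_kg_k$, inequality (6) follows. To obtain (7), sum (6) and use $1+\sum_{k\le2N}t_k^2\varepsilon_k^2\le CN^2\omega_N$, together with $F\ge\frac\mu2\|\cdot\|^2$ and $\|y_N\|\le\|x_N\|+\|\nu_N\|/t_N$. □

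**Remark 1.** For comparison, let $a<2$ and $\hat E_k=E_k/t_{k-1}^2$. Then (6) gives $\hat E_{k+1}\le\hat E_k-c\|g_k\|^2+C\varepsilon_k^2$. From (8) with $v=0$ we have $F(x_{k+1})+\|x_{k+1}\|^2\le C(\|g_k\|^2+\varepsilon_k^2)$. Since $\nu_{k+1}/t_k=x_{k+1}-(1-1/t_k)x_k+(1-a)g_k$, it follows that

$$\hat E_{k+1}\le C(\|g_k\|^2+\|g_{k-1}\|^2+\varepsilon_{k-1}^2).$$

Hence $(1+c)\hat E_{k+1}\le\hat E_{k-1}+C\varepsilon_{k-1}^2$, and $F(x_k)=O(k^{-2q})$ for every finite $q>0$. This argument is in the spirit of [2]. In the rest of the paper $a=2$.

## 3 Alternating runs

### 3.1 General framework

Define

$$z_k=t_ky_k+(t_k-1)x_k,\qquad\gamma_k=2(t_k+t_{k+1}-1),\qquad h_k=\frac{t_{k+2}-t_k}{\gamma_k}.$$

Then $4t_k-1\le\gamma_k\le4t_k$, the sequence $h_k$ is decreasing, and $h_k\le4/(9t_k)$. The extrapolation step can be written in either of the forms

$$z_{k+1}=-z_k+\gamma_kx_{k+1},\qquad y_{k+1}=-\frac{z_k}{t_{k+1}}+\beta_kx_{k+1}, \tag{9}$$

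where $\beta_k=1+(2t_k-1)/t_{k+1}\in[0,3]$.

In our constructions the indices of one parity are called *active* and the others *idle*, and $x_{k+1}=0$ for idle $k$. For active $k$ we then have

$$z_{k+2}=z_k-\gamma_kx_{k+1},\qquad\text{and}\qquad y_k=z_k/t_k\ \text{ whenever }x_k=0. \tag{10}$$

A pair of exact steps thus acts like a gradient step on $\phi$ with stepsize close to $4$. This exceeds the stability limit $2/\ell$ precisely when $\mu<1$. To exploit it, we need $\phi$ to vanish at the idle points and to have large curvature near the active ones. Destabilizing momentum methods by changes of curvature is an idea found in [8, 1].

If $\mu<1$, we fix

$$\eta=\tfrac12\big(\ell-\tfrac12\big)\in(0,\tfrac14),\qquad\theta=\eta/12,\qquad\ell_0=\tfrac12+\tfrac34\eta\le\ell-\eta.$$

If $\mu\ge1$, we take $\theta=1/48$ and $\ell_0=\ell$.

Points of $\mathbb R^3$ are written $(s,u,r)$ in the basis $e_1,e_2,e_3$, and $\|(s,u,r)\|_{12}=\sqrt{s^2+u^2}$. We identify $\mathbb R^2$ with the plane $r=0$. For $M>0$ let

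$$T=\{|u|\le-\theta s\},\qquad K=(Me_1+T)\cap\{s\ge-3M\},\qquad\Sigma=[0,M]\times\{0\}\times\mathbb R.$$

Denote by $P_T$ the projection onto $T$ and set $\Pi=I-P_T$. The map $\Pi$ is positively homogeneous, does not depend on $r$, and takes values in $\mathbb R^2$.

**Lemma 3.** *The following statements hold.*

*i) $K$ contains every point at distance at most $\theta M/2$ from $-\Sigma$.*

*ii) If $\operatorname{dist}(z_k/t_k,\Sigma)\le\theta M/8$ and $\|x_{k+1}\|_{12}\le\theta M/8$, then $y_{k+1}\in K$.*

*iii) If $\|y-Me_1\|_{12}\le M$, then $y-P_Ky=\Pi(y-Me_1)$.*

*Proof.* A point as in i) has $-3M\le s\le M/2$ and $|u|\le\theta M/2\le\theta(M-s)$. Statement ii) follows from i) and (9). In iii), the projection of $y$ onto $Me_1+T$ has nonnegative first coordinate, so it belongs to $K$. □

The next lemma shows that a projection onto $T$, relaxed by a factor greater than $2$, amplifies an exponentially small displacement.

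**Lemma 4.** *Let $\mu<1$, let $m<n$ be active indices with $t_m\ge1/\eta$, and put $\rho_k=\ell_0\gamma_k/t_k$. Let $w_k:\mathbb R^3\to\mathbb R^3$ be continuous maps with $\|w_k(\xi)\|_\infty\le\frac\eta2\|\xi\|_\infty$. Then there is a number*

$$0<\sigma\le Mt_m(1+\eta)^{-(n-m)/2}$$

*such that the solution of*

$$\xi_m=\sigma e_2,\qquad\xi_{k+2}=\xi_k-\rho_k\Pi\xi_k+w_k(\xi_k) \tag{11}$$

*satisfies $\|\xi_k\|\le\theta Mt_k/16$ for active $k\in[m,n]$, and $|\langle\Pi\xi_n,e_2\rangle|\ge\theta Mt_m/64$.*

*Proof.* Consider the cone $\mathcal C=\{-|u|\le s\le|u|/4,\ |r|\le|u|\}$. For $\xi=(s,u,r)\in\mathcal C$ we have

$$P_T\xi=(-\tau,\ \theta\tau\operatorname{sign}u,\ r),\qquad\tau=\frac{(\theta|u|-s)_+}{1+\theta^2}.$$

Here $|\tau-(-s)_+|\le\theta|u|$ and $\tau\le2|u|$. Therefore

$$\|\Pi\xi-(s_+,u,0)\|_\infty\le2\theta|u|. \tag{12}$$

For $k\ge m$ we have $2+2\eta\le\rho_k\le3$. The image $(\hat s,\hat u,\hat r)$ of $\xi$ under (11) thus differs from

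$$(s-\rho_ks_+,\ (1-\rho_k)u,\ r)$$

by at most $(6\theta+\eta/2)|u|=\eta|u|$ in each coordinate. Since $s-\rho_ks_+\in[-|u|,0]$, we obtain

$$|\hat u|\ge(1+\eta)|u|,\qquad-(1+\eta)|u|\le\hat s\le\eta|u|,\qquad|\hat r|\le(1+\eta)|u|.$$

So $\mathcal C$ is invariant, and the second coordinate $u_k$ of $\xi_k$ grows in modulus by a factor at least $1+\eta$ at each step.

Now $|u_n|$ is a continuous function of $\sigma\ge0$, which vanishes at $0$ and is unbounded. Choose $\sigma$ so that $|u_n|=\theta Mt_m/32$. The assertions follow from the growth estimate, from $\|\xi_k\|\le\sqrt3\,|u_n|$, and from (12). □

### 3.2 Construction in the plane

Let $\mu_0=1/\ell_0-1\ge\mu$ and

$$F_M(s,u)=M\max\{s,\ -3s+4\theta|u|\}+\frac{\mu_0}2(s^2+u^2). \tag{13}$$

The first term is the support function of the triangle $K\cap\mathbb R^2$. By Moreau's decomposition,

$$\operatorname{prox}_{F_M}(y)=\ell_0(y-P_Ky).$$

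**Proposition 1.** *Let $j$ be large and let $n\in[4j,5j]$ have the parity of $j$. Suppose that a run for $F_M$ has reached $x_j=0$ and $\|y_j\|\le\theta M/8$. Each of the following can be achieved by a continuation whose steps $j,\dots,n$ have precision $CM/\sqrt n$, with constants independent of $M$.*

*i) If $\mu<1$: $\|x_{n+1}\|\ge cM$, and $\|x_{k+1}-\operatorname{prox}_{F_M}(y_k)\|\le CM/n$ for $j\le k\le n$.*

*ii) For any $\mu>0$: $\|x_{n+1}\|=M/\sqrt n$ and $F_M(x_{n+1})\ge M^2/\sqrt n$.*

*Proof.* Declare $j$ active.

i) Apply Lemma 4 with $m=3j$ and $w_k=0$. All the points $\xi_k$ lie in $\mathbb R^2$. For active $k\in[j,m-2]$, let $y_k$ move at constant speed along the segment from $y_j$ to $Me_1$. For active $k\in[m,n]$, let $y_k=Me_1+\xi_k/t_k$. By (10), these points are produced by the choice

$$x_{k+1}=(t_ky_k-t_{k+2}y_{k+2})/\gamma_k\qquad(k<n\text{ active}).$$

We take the last step exactly.

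For active $k<m$ we have $y_k\in K$, so the exact proximal point is $0$. Moreover $\|y_{k+2}-y_k\|\le CM/n$, whence $\|x_{k+1}\|\le CM/n$. For active $k\ge m$, Lemma 3 iii) gives $\operatorname{prox}_{F_M}(y_k)=\ell_0\Pi\xi_k/t_k$. If also $k<n$, then (11) gives

$$x_{k+1}=\operatorname{prox}_{F_M}(y_k)-h_kMe_1.$$

Thus at every active index $x_{k+1}$ is within $CM/n$ of the exact proximal point, and $\|x_{k+1}\|\le\theta M/8$. By Lemma 3 ii), the idle steps are exact.

The function $F_M+\frac12\|\cdot-y_k\|^2$ is $CM$-Lipschitz on the ball of radius $M$ about $0$. Its value at $x_{k+1}$ therefore exceeds its minimum by at most $CM^2/n$. This is the required precision for type 1, and hence for type 2. Finally, $\|x_{n+1}\|\ge\ell_0\theta Mt_m/(64t_n)\ge cM$.

ii) Let the active points move at constant speed from $y_j$ to $y_n=Me_1$. The steps before $n$ are admissible as in i). Take $x_{n+1}=(M/\sqrt n)e_1$. The exact proximal point is $0$, and the excess in the proximal subproblem is $(1+\mu_0)M^2/(2n)$. The bound on $F_M(x_{n+1})$ is read from (13). □

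### 3.3 Construction in three dimensions

For $q\ge3/2$, the errors made at times comparable to $N$ are too small to produce the rate (1). We therefore store the initial displacement and the early errors in an oscillation of the third coordinate. A weak coupling transfers part of it to the first coordinate, where Lemma 4 applies.

**Proposition 2.** *Let $\mu<1$ and let $N$ be large. There are $\mu$-strongly convex functions on $\mathbb R^3$ and runs satisfying (2) such that*

*i) all steps are exact and $\|x_N\|^2\ge c/N^2$;*

*ii) the precision is $(k+1)^{-3/2}$ and $\|x_N\|^2\ge c\log N/N^2$.*

*Proof.* Take $\alpha=0$ for i) and $\alpha=(\log N)^{-1/2}\le1/2$ for ii).

*Step 1: parameters.* Declare $n=N-1$ active and choose an active $m$ with $|m-n/2|\le1$. For active $k\le m$ put

$$\Gamma_k=\sum_i\gamma_i,\qquad S_k=1+\alpha\sum_i\frac1{t_i},$$

where the sums run over the active $i$ with $0\le i<k$. For a constant $\kappa\in(0,1/10]$ to be fixed in Step 2, let

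$$S=S_m,\qquad M=\kappa S/t_n,\qquad p=t_mM/\Gamma_m.$$

Thus $S=1$ in case i), and $S$ has order $\sqrt{\log N}$ in case ii). We claim that, for active $k<m$,

$$h_mM\le p\le CM/N,\qquad p\Gamma_k\le(t_k-\tfrac12)M,\qquad\frac S{t_{m-1}}\le\frac{S_k}{t_k}\le1. \tag{14}$$

From $\gamma_i\le2(t_{i+2}^2-t_i^2)$ we get $\Gamma_m\le2t_m^2$, so $p\ge M/(2t_m)\ge h_mM$. Also $\Gamma_m\ge cN^2$. This proves the first claim.

For the second, let $D_k=t_kM-p\Gamma_k$. The increments $D_{k+2}-D_k=\gamma_k(h_kM-p)$ change sign at most once, from positive to negative. It therefore suffices to check the first active index, where $D_k\ge M$, and the index $m-2$. There $D_m=0$ gives

$$D_{m-2}\ge M\Big(\frac{\gamma_{m-2}}{2t_m}-\frac43\Big)\ge\frac M2$$

for large $N$.

The third claim follows from $1\le S_k\le1+k/4\le t_k$ and

$$\frac S{S_k}\le1+\frac{m-k}{4t_k}\le1+\frac{m-1-k}{2t_k}\le\frac{t_{m-1}}{t_k}.$$

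*Step 2: the coupling.* Put $v_k=S/t_k-2M$. The nodes

$$0<v_n<v_{n-2}<\dots<v_m<v_{m-1}$$

are at least $cS/N^2$ apart. Define $\psi:\mathbb R\to\mathbb R$ by $\psi(0)=0$ and

$$\psi'=0\text{ on }(-\infty,0],\qquad\psi'(v_k)=h_kM\ \ (k\in[m,n]\text{ active}),\qquad\psi'=p\text{ on }[v_{m-1},+\infty),$$

with $\psi'$ affine between consecutive nodes. By (14), $\psi'$ is nondecreasing and $C\kappa$-Lipschitz, with $C$ independent of $\kappa$. We fix $\kappa$ so that $C\kappa\le\eta/16$. With $b=e_3-e_1$, set

$$\phi_1(y)=\frac{\ell_0}2\operatorname{dist}(y,K)^2+\psi(\langle b,y\rangle).$$

This function is convex and nonnegative, and its gradient is $(\ell_0+\eta/8)$-Lipschitz.

*Step 3: the run.* The maps

$$w_k(\xi)=-\gamma_k\big[\psi'(v_k+\langle b,\xi\rangle/t_k)-\psi'(v_k)\big]b$$

satisfy the hypothesis of Lemma 4. Let $\sigma$ and $\xi_k$ be given by that lemma. For large $N$ we have $\sigma\le\theta M/8$.

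Start from $x_0=\pm(e_3+\sigma e_2)/(2t_0-1)$, with the plus sign exactly when $0$ is active. Let $\zeta_k=\alpha/(\gamma_kt_k)$ for active $k<m$, and $\zeta_k=0$ for all other $k$. For active $k$ choose

$$x_{k+1}=\begin{cases}pb-\zeta_ke_3&\text{if }k<m\\ \ell_0\Pi\xi_k/t_k+\psi'(v_k+\langle b,\xi_k\rangle/t_k)\,b&\text{if }m\le k\le n.\end{cases}$$

Induction using (9)–(11) gives, for active $k$,

$$z_k=\begin{cases}S_ke_3-p\Gamma_kb+\sigma e_2&\text{if }k\le m\\ Se_3-t_kMb+\xi_k&\text{if }m\le k\le n.\end{cases}$$

We now check that

$$x_{k+1}=\nabla\phi_1(y_k)-\zeta_ke_3\qquad(0\le k\le n). \tag{15}$$

- For $k=0$, Lemma 3 i) gives $y_0\in K$. The number $\langle b,y_0\rangle=\pm1/(2t_0-1)$ is negative if $0$ is idle, and exceeds $v_{m-1}$ if $0$ is active and $N$ is large.
- For active $k$ with $1\le k<m$, the bounds (14) give $y_k\in K$ and $\langle b,y_k\rangle\ge v_{m-1}$.
- For active $k\ge m$, use Lemma 3 iii) and $\langle b,y_k\rangle=v_k+\langle b,\xi_k\rangle/t_k$.
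- For the idle index following an active $k$, we have $\|x_{k+1}\|_{12}\le p+\theta M/16\le\theta M/8$, so $y_{k+1}\in K$ by Lemma 3 ii). Moreover $\langle b,z_k\rangle/t_k\ge v_n-M\ge7M$ and $\langle b,x_{k+1}\rangle\le M$. Since $t_k/t_{k+1}\ge1/2$, formula (9) gives $\langle b,y_{k+1}\rangle<0$. Hence $\nabla\phi_1(y_{k+1})=0$.

This proves (15). The formulas for $z_k$ and $x_{k+1}$, together with (9) and (14), also show that

$$\|y_k\|\le R\min\{1,S/t_k\}\qquad(0\le k\le n) \tag{16}$$

for a constant $R$. By Lemma 4, $\|x_N\|\ge|\langle x_N,e_2\rangle|\ge cS/N$.

*Step 4: the function.* Let $B$ be the ball of radius $R$ about $0$, and let $\phi_2=\frac\eta8\operatorname{dist}(\cdot,B)^2$. In case i) let $\chi=0$. In case ii) let $\chi:\mathbb R\to\mathbb R$ be the convex function with conjugate

$$\chi^*(\zeta)=|\zeta/\alpha|^{3/2}+2\zeta^2/\eta.$$

Then $\chi'$ is $\eta/4$-Lipschitz and $0\le\chi(r)\le|\alpha r|^3$. The function

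$$\phi(y)=\phi_1(y)+\phi_2(y)+\chi(\langle y,e_3\rangle)$$

is convex, satisfies $\phi\ge\phi(0)=0$, and has an $\ell$-Lipschitz gradient. It therefore defines an admissible $F$, and

$$F(x_0)\le\phi_2^*(x_0)=R\|x_0\|+2\|x_0\|^2/\eta\le C.$$

By (16), $\nabla\phi_2(y_k)=0$, so in case i) the run is exact. In case ii) put $r_k=\langle y_k,e_3\rangle$. Using (16), $\alpha S\le C$ and $\zeta_k\le\alpha/t_k^2$, we find

$$\chi(r_k)+\chi^*(-\zeta_k)+\zeta_kr_k\le Ct_k^{-3}.$$

Together with (15), this gives $x_{k+1}\in\partial_{Ct_k^{-3}}\phi(y_k)$. By (3), the precision is $C(k+1)^{-3/2}$. A rescaling by a constant factor completes the proof. □

## 4 Convergence analysis of the algorithm

### 4.1 The algorithm with $\lambda\mu<1$

**Theorem 1.** *Let $a=2$, $0<\mu<1$ and $q\in(0,+\infty]$. For all large $N$,*

$$c\,\omega_N\le\mathcal D_N\le C\omega_N,\qquad c\,\omega_N\le\mathcal G_N\le C\omega_N.$$

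*The lower bounds are attained by functions, depending on $N$, on $\mathbb R^2$ if $q<3/2$ and on $\mathbb R^3$ otherwise.*

*Proof.* The upper bounds are contained in (7). For $q\ge3/2$ the lower bounds follow from Proposition 2.

For $q<3/2$, let $n=N-1$ and choose $j\in[n/5,n/4]$ of the same parity. Take $F_M$ with $M=cN^{1/2-q}$, where $c$ is so small that the precision in Proposition 1 is at most $N^{-q}$. Start from $x_0=0$, use exact steps up to index $j$, and apply Proposition 1 i). □

**Theorem 2.** *Let $a=2$ and $0<\mu<1$. For a suitable fixed $M>0$, the function $F_M$ in (13) admits a run with $x_0=0$ and precision $(k+1)^{-1/2}$ such that*

$$\|x_{k+1}-\operatorname{prox}_{F_M}(y_k)\|=O(1/k)\qquad\text{and}\qquad\limsup_{k\to\infty}\|x_k\|>0.$$

*In particular, $(x_k)_{k\in\mathbb N}$ is not a minimizing sequence.*

*Proof.* Choose $M$ so that the precision in Proposition 1 is at most $1/(2\sqrt n)$. If any finite run is continued by exact steps, then $E_k$ is eventually nonincreasing by (6), and so $y_k\to0$. Since $K$ is a neighbourhood of $0$, we reach a large index $j$ with $x_j=0$ and $\|y_j\|\le\theta M/8$. Proposition 1 i) with $n=5j$ then extends the run to a point of norm at least $cM$. Repeating these two phases indefinitely gives the result. □

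**Remark 2.** In infinite dimension, the rates (1) cannot be improved for individual functions either. Let $0<\epsilon_k\to0$. Choose $N_i\uparrow\infty$ with $4^i\epsilon_{N_i}\to0$, rescale the example of Theorem 1 for $N_i$ by $2^{-i}$, and take the Hilbert direct sum over $i\ge1$. Squared precisions add, so we obtain one admissible run for one $\mu$-strongly convex function, with $\limsup_k\|x_k\|^2/(\epsilon_k\omega_k)=+\infty$.

### 4.2 The algorithm with $\lambda\mu\ge1$

The errors still accumulate in $y_k$, as the proof of Proposition 1 ii) shows. To estimate $x_k$ we therefore need a Lyapunov function that is insensitive to this oscillation. We obtain one by comparing iterates two steps apart, in the spirit of the multiplier technique of [8]. The passage from averages to the last iterate adapts an idea of Shamir and Zhang [12], who use an earlier iterate as the comparison point.

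**Theorem 3.** *Let $a=2$ and $q\in(0,+\infty]$, and let $N$ be large.*

*i) If $\mu>1$, then*

$$\mathcal D_N\le C\omega_N\frac{\log N}N,\qquad\mathcal G_N\le C\omega_N\sqrt{\frac{\log N}N}.$$

*The logarithms can be omitted if $q\ge2$.*

*ii) If $\mu=1$, then $\mathcal D_N\le C\omega_NN^{-1/3}$ and $\mathcal G_N\le C\omega_NN^{-1/6}$.*

*Proof.* All indices below lie in $[N/4,2N]$. Write $\omega=\omega_N$ and

$$\delta^2=\varepsilon_N^2+\omega/N^2\le C\omega/N.$$

The symbol $O(\delta)$ denotes a vector of norm at most $C\delta$. By (7) and (8), $F(x_N)\le C\sqrt\omega\,\|x_N\|+C\omega/N$, so it suffices to estimate $\|x_N\|$.

The extrapolation step and (7) give

$$y_{k+1}+y_k=3x_{k+1}-x_k+O(\sqrt\omega/N). \tag{17}$$

In particular,

$$\bar y_k:=\tfrac12(y_k+y_{k-1})=x_k+\tfrac12d_{k-1}+O(\delta).$$

Define

$$\begin{aligned}
W_k&=\phi(y_k)+\phi(y_{k-1})-\|\bar y_k\|^2,\\
Q_k&=\tfrac12\|d_k\|^2+\tfrac34\|d_{k-1}\|^2-\langle d_k,d_{k-1}\rangle,\\
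V_k&=W_k+Q_k+\tau\langle d_k,d_{k-1}\rangle,\\
\Delta_k&=\|d_{k-1}\|^2+\|d_k\|^2+\|d_{k+1}\|^2.
\end{aligned}$$

Here $\tau=0$ if $\mu=1$, and $\tau>0$ is a sufficiently small constant if $\mu>1$.

*Step 1: positivity.* By (5), $\phi(y_k)\ge\|x_{k+1}+O(\delta)\|^2$. We also have the identity

$$\|x_{k+1}\|^2+\|x_k\|^2-\|x_k+\tfrac12d_{k-1}\|^2+Q_k=\|x_{k+1}-\tfrac12d_{k-1}\|^2+\tfrac12\|d_k\|^2+\tfrac14\|d_{k-1}\|^2.$$

Its right side is a positive definite form in $(x_k,d_k,d_{k-1})$. For small $\tau$, Young's inequality yields

$$V_k\ge c\,(\|x_k\|^2+\|d_k\|^2+\|d_{k-1}\|^2)-C\delta^2. \tag{18}$$

*Step 2: descent.* Apply (4) with $x=x_{k+2}$, $y=y_{k+1}$ and $v=y_{k-1}$. Since $y_{k+1}-y_{k-1}=2(\bar y_{k+1}-\bar y_k)$ and $\nabla\phi(y_{k-1})=x_k+O(\delta)$, we get

$$W_{k+1}-W_k\le\|x_{k+2}-\bar y_k\|^2-\|x_{k+2}-\bar y_{k+1}\|^2-\frac{1+\mu}2\|d_{k+1}+d_k+O(\delta)\|^2+C\delta^2.$$

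Expanding the squares shows that

$$\|d_{k+1}+d_k-\tfrac12d_{k-1}\|^2-\|d_{k+1}-\tfrac12d_k\|^2-\|d_{k+1}+d_k\|^2=Q_k-Q_{k+1}-\tfrac12\|d_{k+1}+d_{k-1}\|^2.$$

Hence, with $X=d_{k+1}+d_{k-1}$ and $Y=d_{k+1}+d_k$,

$$V_{k+1}-V_k\le-\tfrac12\|X\|^2-\tfrac{\mu-1}2\|Y\|^2+\tau\langle Y-d_{k+1},2d_{k+1}-X\rangle+C\delta\sqrt{\Delta_k}+C\delta^2. \tag{19}$$

The inner product is at most $-\|d_{k+1}\|^2+C(\|X\|^2+\|Y\|^2)$. For $\mu>1$ and small $\tau$ we conclude that

$$V_{k+1}\le V_k-c\Delta_k+C\delta^2. \tag{20}$$

*Step 3: comparison with a periodic sequence.* Let $(v_k)$ be a sequence in $\mathcal H$ of period two and mean $\bar v$, such that

$$\|v_k\|^2\le C\omega,\qquad\nabla\phi(v_k)=\bar v+O(\delta). \tag{21}$$

Put $W(v)=\phi(v_0)+\phi(v_1)-\|\bar v\|^2$ and

$$\tilde x_k=x_k-\bar v,\qquad\tilde y_k=y_k-v_k,\qquad\tilde z_k=\tilde x_k+\tilde y_k.$$

Then (17) reads $\tilde z_{k+1}=-\tilde z_k+4\tilde x_{k+1}+O(\sqrt\omega/N)$. Taking squared norms gives

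$$\langle\tilde x_{k+1},\tilde y_k\rangle\le\tfrac18(\|\tilde z_k\|^2-\|\tilde z_{k+1}\|^2)+\|\tilde x_{k+1}\|^2+\langle\tilde x_{k+1},d_k\rangle+C\omega/N.$$

Insert this into (4) with $x=x_{k+1}$, $y=y_k$ and $v=v_k$. Since $\mu\ge1$, the term $\|\tilde x_{k+1}\|^2$ is absorbed, and

$$\phi(y_k)-\phi(v_k)\le\langle\bar v,\tilde y_k\rangle+\tfrac18(\|\tilde z_k\|^2-\|\tilde z_{k+1}\|^2)+C\|\tilde x_{k+1}\|(\|d_k\|+\delta)+C\omega/N.$$

We add these inequalities for $k$ and $k-1$, and note that

$$\langle\bar v,\tilde y_k+\tilde y_{k-1}\rangle=\|\bar y_k\|^2-\|\bar v\|^2-\|\bar y_k-\bar v\|^2.$$

Both $\|\tilde x_k\|$ and $\|\tilde x_{k+1}\|$ are at most $\|\bar y_k-\bar v\|+C(\sqrt{\Delta_k}+\delta)$. Young's inequality and $|V_k-W_k|\le C\Delta_k$ therefore give

$$V_k-W(v)\le\tfrac18(\|\tilde z_{k-1}\|^2-\|\tilde z_{k+1}\|^2)+C\Delta_k+C\omega/N. \tag{22}$$

For integers $1\le L\le N/2$, let $\Lambda(L)=\min_{N-L\le k\le N}V_k$. Summing (22) with $v\equiv0$ over $N-L\le k<N$ and using (7), we obtain

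$$\Lambda(L)\le C\omega/L. \tag{23}$$

*Step 4: proof of i).* We claim that

$$\Lambda(L)\le\Lambda(2L)+C\omega/N\qquad(1\le L\le N/4). \tag{24}$$

Let the minimum $\Lambda(2L)$ be attained at $n$. We may suppose that $n<N-L$. Since $V_{n+1}\ge V_n$ and $V_N\ge V_n$, inequality (20) gives

$$\Delta_n\le C\delta^2,\qquad\sum_{k=n}^{N-1}\Delta_k\le CL\delta^2.$$

In particular $x_{n-1}$, $x_n$ and $x_{n+1}$ all equal $\bar y_n+O(\delta)$. The periodic sequence with $v_{n-1}=y_{n-1}$ and $v_n=y_n$ thus satisfies (21). For this sequence $\tilde z_{n-1}$ and $\tilde z_n$ are $O(\delta)$, and $W(v)=W_n\le V_n+C\delta^2$. Summing (22), we find

$$\sum_{k=n}^{N-1}(V_k-V_n)\le CL\omega/N.$$

All terms on the left are nonnegative, and the last $L$ of them are at least $\Lambda(L)-\Lambda(2L)$. This proves (24).

Take a power of two $L_0\in(N/4,N/2]$. Starting from (23) and halving repeatedly, we get $\Lambda(1)\le C\omega\log N/N$. By (20), $V_N\le\Lambda(1)+C\delta^2$, and (18) gives the bound on $\|x_N\|^2$.

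If $q\ge2$, then $N\delta^2\le C\omega/N$. In this case (20) and (23) give directly $V_N\le\Lambda(L_0)+CN\delta^2\le C\omega/N$.

*Step 5: proof of ii).* By (18), there is a constant $C_0$ such that

$$U_k:=V_k+C_0\delta^2\ge c\,(\|x_k\|^2+\|d_k\|^2+\|d_{k-1}\|^2+\delta^2).$$

Inequality (19) with $\tau=0$ gives $U_{k+1}-U_k\le C\delta(\sqrt{U_{k+1}}+\sqrt{U_k})$, that is, $\sqrt{U_{k+1}}\le\sqrt{U_k}+C\delta$. With (23) it follows that $U_N\le C(\omega/L+L^2\omega/N)$. Choose $L=\lceil N^{1/3}\rceil$. □

The following lower bounds match Theorem 3 i) up to logarithms, for $\mathcal D_N$ with any $q$ and for $\mathcal G_N$ with $q\le3/2$.

**Proposition 3.** *Let $a=2$ and $\mu>0$. For all large $N$ we have $\mathcal D_N\ge cN^{-\min\{2q,3\}}$ and, if $q$ is finite, $\mathcal G_N\ge cN^{1/2-2q}$.*

*Proof.* For finite $q$, repeat the planar construction in the proof of Theorem 1, using Proposition 1 ii). This gives $\|x_N\|^2\ge cN^{-2q}$ and $F(x_N)\ge cN^{1/2-2q}$.

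It remains to find an exact run with $\|x_N\|^2\ge cN^{-3}$. For a small constant $\kappa>0$, put $\vartheta=\kappa N^{-1/2}$ and $p=\kappa\vartheta/N$. Let $A\subset\mathbb R^2$ be the triangle with vertices $0$ and $p(\pm\vartheta,1)$. Let $\phi_1$ be the conjugate of $\iota_A+\|\cdot\|^2/\ell$, where $\iota_A$ is the indicator function. Then $\nabla\phi_1(y)=P_A(\ell y/2)$, and

$$\nabla\phi_1(s,u)=p(\vartheta\operatorname{sign}s,1)\qquad\text{if }u\ge0\text{ and }\ell\vartheta|s|\ge4p. \tag{25}$$

Start from $x_0=(1,p)$ and set $x_{k+1}=\nabla\phi_1(y_k)$. We show by induction that (25) applies to $y_k=(s_k,u_k)$ for all $k<N$. This is clear for $k=0$. If it holds before $k$, the extrapolation step gives $u_k=p$, while (9) gives

$$t_k|s_k|\ge1-CN^2p\vartheta=1-C\kappa^3\ge\tfrac12.$$

For small $\kappa$ this implies $\ell\vartheta|s_k|\ge4p$, completing the induction. Thus $\|x_N\|^2\ge p^2=\kappa^4N^{-3}$.

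By (9), the points $y_k$ with $k<N$ lie in a ball $B$ of constant radius about $0$. Adding $\frac\ell4\operatorname{dist}(\cdot,B)^2$ to $\phi_1$ leaves the run unchanged and ensures $F(x_0)\le C$, as in Proposition 2. A rescaling gives (2). □

**Corollary 1.** *Let $a=2$ and $0<q<+\infty$. Consider the assertion that $F(x_k)\to\min F$ for every $\mu$-strongly convex $F$ on a Hilbert space and every run with precision $O(1/k^q)$.*

*i) If $\mu<1$, it holds if and only if $q>1/2$.*

*ii) If $\mu>1$, it holds if and only if $q>1/4$. In this case $x_k\to x^*$ for every $q>0$.*

*Proof.* The convergence statements follow by rescaling from Theorems 1 and 3. Necessity in i) is Theorem 2.

For necessity in ii), take the first example in the proof of Proposition 3 with $q=1/4$ and $N=10^i$, for all large $i$, and form the Hilbert direct sum. Each component starts at $0$ and is inexact only for $(N-1)/5\le k<N$. These intervals are disjoint, and at any time only finitely many components are nonzero. We obtain a run with precision $(k+1)^{-1/4}$ and $F(x_{10^i})\ge c$ for all large $i$. □

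## 5 An equivalent form of the algorithm

The Moreau envelope [9] of $F$ is $f=\frac12\|\cdot\|^2-\phi$, and an exact proximal step is the gradient step

$$x_{k+1}=y_k-\nabla f(y_k).$$

By Section 2.2, up to our normalization, $f$ ranges over all functions with $1$-Lipschitz gradient that are $1/\varkappa$-strongly convex, where $\varkappa=1+1/\mu$. For $t_0=1$ and $a=2$, the points $x_k$ form the primary sequence of the optimized gradient method [6] applied to $f$.

In this case $E_0=\frac12\|x_0\|^2$, so our upper bounds need no assumption on $F(x_0)$. Moreover $f(x)-\min f$ is comparable to $\|x-x^*\|^2$, and $\mu<1$ means $\varkappa>2$. Theorems 1–3 and Proposition 3 therefore give the following.

**Corollary 2.** *Fix $\varkappa>1$, and consider the primary sequence of the optimized gradient method on $1/\varkappa$-strongly convex functions with $1$-Lipschitz gradient.*

*i) If $\varkappa>2$, there are such a function on $\mathbb R^2$ and gradient errors of norm $O(1/k)$ for which $f(x_k)$ does not converge to $\min f$.*

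*ii) With exact gradients and $\|x_0-x^*\|\le1$, the worst value of $f(x_N)-\min f$ has order $N^{-2}$ if $\varkappa>2$, and order $N^{-3}$ if $\varkappa<2$. The constants depend on $\varkappa$.*
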